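\documentclass[aip,jmp,amsmath,amssymb,reprint]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}

\begin{document}

\title{Winding Number Statistics in the Chiral Unitary Class:\\
Thick Loops in Grassmannians and Hamiltonians with Lorentzian Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The winding number statistics of chiral random matrices has been conjectured to describe generic physical systems. We prove a version of this conjecture in class AIII. Let $G$ be a rectangular Ginibre matrix, and let $V(p)$ span an embedded $C^2$ loop in a complex Grassmannian, with length $L$ and thickness $R$ in the quantum metric. If $L/R^2\to0$, the winding number of $\det GV(p)$ becomes Gaussian with variance $L/(2\pi^{3/2})$, and its unfolded density converges in law to the same process as in the two-matrix model. The error bounds do not depend on the dimension, and the variance formula can fail when $L$ is of order $R^2$. As an application, take any uniformly bounded chiral tight-binding Hamiltonian with a flux through $r\to\infty$ bonds of order-one strength, and add mean-field Lorentzian (spherical) disorder of strength $r^{-1/14}\ll\gamma\le1$. The winding number is then asymptotically Gaussian. Its variance is asymptotic to $1/(2\sqrt\pi)$ times the flux average of the square root of the Kubo conductance of the unperturbed system at level broadening $\gamma$.
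\end{abstract}

\maketitle

\section{Introduction}

A gapped chiral Hamiltonian that depends periodically on one parameter, such as a quasimomentum or a magnetic flux, carries an integer invariant, the winding number. In a complex system this integer varies from sample to sample, and one asks for its distribution.

Braun, Hahn, Waltner, Gat and Guhr~\cite{Braun} introduced a random matrix model for this question. Hahn, Kieburg, Gat and Guhr~\cite{HKGG23,HKGG} solved its general two-matrix version in class AIII. They found a Gaussian limit and unfolded correlations that depend on the model through a single local scale. Later work treats the mean winding number for further ensembles~\cite{YK}, the symplectic class~\cite{Toschka}, and the density of gap closings for two parameters~\cite{Swartzberg}. In a related problem, Cipolloni, Erd\H os and Kolupaiev~\cite{CEK} proved that the number of eigenvalues of an i.i.d.\ matrix in a bulk domain has variance proportional to the perimeter. For scalar Gaussian functions, fluctuations of zero counts and winding numbers were studied in Refs.~\onlinecite{SZ,BF}. Variance bounds for determinants of random sections of a bundle of fixed rank appear in Ref.~\onlinecite{BCLM}.

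The authors of Ref.~\onlinecite{HKGG} conjecture that their results describe physical systems to leading order, in analogy with the Bohigas--Giannoni--Schmit conjecture. In the matrix models just listed, however, the parameter enters only through scalar coefficients. A physical Hamiltonian has a geometry, and its derivative with respect to the flux is a current operator, which may act on a small fraction of the sites. Two questions arise. Does the statistics survive such structure? If so, which property of the system sets the variance?

We answer both questions for bounded Hamiltonians with many current-carrying bonds, perturbed by Lorentzian disorder whose strength may tend to zero polynomially. No assumption on the spectrum or the eigenvectors of the Hamiltonian is needed. The statistics is that of the two-matrix model, and the variance is set by the Kubo conductance. This follows from a geometric theorem about loops in Grassmannians whose length is small compared with their squared thickness. For these loops the winding number is asymptotically Gaussian. Its mean is given by the Berry phase, and its variance is a universal multiple of the length.

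The determinantal formula used in Ref.~\onlinecite{HKGG} is not available in this generality. We first derive a double integral for the two-point function of an arbitrary loop. We then condition on all but a few rows of the random matrix. This produces a random loop of much lower rank with almost the same metric. Applying the two-point formula to both loops shows that the remaining rows carry almost all of the variance, and their contribution can be proved to be Gaussian.

Section~\ref{sec:concepts} introduces the model and its geometry. The results are stated in Sec.~\ref{sec:results} and discussed in Sec.~\ref{sec:concl}. Appendix~\ref{app} contains the proofs.

\section{Concepts}\label{sec:concepts}

We define the model in Sec.~\ref{sec:problem}, remove the mean in Sec.~\ref{sec:center}, and introduce the two relevant scales in Sec.~\ref{sec:scales}. Throughout, $|X|$ is the Hilbert--Schmidt norm, $|X|_\op$ is the operator norm, $\av{\cdot}$ is the ensemble average, and $\|X\|_k=\av{|X|^k}^{1/k}$. We write $x\lesssim y$ if $x\le Cy$, where the constant is universal unless stated otherwise. A Ginibre matrix has independent standard complex Gaussian entries.

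\subsection{Posing the Problem and Previous Results}\label{sec:problem}

In the eigenbasis of the chiral operator $\mathcal C=\operatorname{diag}(1_N,-1_N)$, a Hamiltonian of class AIII and its winding number are
\[
H(p)=\begin{bmatrix}0&K(p)\\K^\dagger(p)&0\end{bmatrix},\qquad
W=\frac1{2\pi i}\int_0^{2\pi}dp\,\partial_p\ln\det K(p).
\]
The two-matrix model is $K(p)=a(p)K_1+b(p)K_2$, with independent Ginibre matrices $K_1,K_2$ and scalar functions $a,b$. In Ref.~\onlinecite{HKGG} its variance is shown to be of order $\sqrt N$. In units of the correlation length, its unfolded two-point function is
\begin{equation}\label{eq:f}
f(h)=\frac{e^{-h^2}-1}{h^2},\qquad\int_{\mathbb R}f(h)\,dh=-2\sqrt\pi .
\end{equation}

We study
\begin{equation}\label{eq:model}
K(p)=G\,V(p),
\end{equation}
where $G$ is an $N\times M$ Ginibre matrix and $V$ is a deterministic, $2\pi$-periodic $C^2$ family of $M\times N$ matrices of rank $N$. The two-matrix model is the case $V=(a,b)^T\otimes1_N$.

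The model~\eqref{eq:model} also contains disordered versions of arbitrary Hamiltonians. Let $H_0(p)$ be a deterministic chiral Hamiltonian with off-diagonal block $A(p)$. Let $\Xi=K_1^{-1}K_2$ be drawn from the spherical ensemble~\cite{Krishnapur}, whose density is proportional to $\det(1+\Xi^\dagger\Xi)^{-2N}$. This is a chiral analogue of the Lorentzian ensemble~\cite{Brouwer}, and we call it Lorentzian disorder. Since $\det K_1$ does not depend on $p$, the family
\begin{equation}\label{eq:phys}
A(p)+\gamma\,\Xi
\end{equation}
has the same winding number and winding number density as~\eqref{eq:model} with $G=(K_1,K_2)$ and $V=\binom{A}{\gamma1_N}$.

We will repeatedly use an elementary bound. If $G'$ is an $n\times n$ Ginibre matrix and $Z$ is fixed, then
\begin{equation}\label{eq:small}
\mathbb P\bigl(|(Z+G')^{-1}|>x\bigr)\le n^2/x^2,\qquad\|(Z+G')^{-1}\|_{3/2}\lesssim n .
\end{equation}
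Indeed, the $i$th column of the inverse has norm $1/|z|$, where $z$ is a shifted standard complex Gaussian given the rows other than the $i$th. Applying~\eqref{eq:small} on a fine grid and using Lipschitz continuity shows that, almost surely, $\det K(p)\ne0$ for all $p$. Thus $W$ is well defined.

\subsection{Centering with the Berry Phase}\label{sec:center}

Let $P=V(V^\dagger V)^{-1}V^\dagger$ be the projection onto the range of $V$. Choose an orthonormal frame $U$ of this range by parallel transport, $U'=P'U$, so that $U^\dagger U'=0$. The frame need not be periodic. The \emph{centered density} is
\[
w=\tr\bigl[(GU)^{-1}GU'\bigr].
\]
At each point $GU$ and $GU'$ are independent, so $w$ is integrable and has mean zero. Writing $V=U(U^\dagger V)$ gives
\begin{equation}\label{eq:center}
\av W=\frac1{2\pi i}\int_0^{2\pi}dp\,\tr\bigl[(V^\dagger V)^{-1}V^\dagger\partial_pV\bigr],\qquad
W^\circ:=W-\av W=\frac1{2\pi i}\oint w .
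\end{equation}
This is the matrix version of the gauge used in Ref.~\onlinecite{HKGG}. Note that $W^\circ$ depends on $V$ only through the loop $P$.

Put $E=P'P$, $B=E^\dagger E$ and $F=(1-P)P''P$. Differentiating $P^2=P$ gives
\begin{equation}\label{eq:blocks}
P'=E+E^\dagger,\qquad P''=2EE^\dagger-2B+F+F^\dagger,\qquad|P''|^2=8|B|^2+2|F|^2 .
\end{equation}
In particular $|P'|_\op^2=|B|_\op\le|P''|$.

\subsection{Scales}\label{sec:scales}

The quantum metric and the length of the loop are
\[
g=\tfrac12|\partial_pP|^2,\qquad L=\int_0^{2\pi}\sqrt{g(p)}\,dp .
\]
We assume that the loop is embedded, meaning that $g>0$ and that $P$ is injective on the circle. The letters $s,t$ denote arclength, primes denote derivatives in arclength, and $|s-t|$ is the distance on the circle of length $L$. The density $w(s)$ is taken per unit arclength, which unfolds it. The squared chordal distance is
\[
D(s,t)=\tfrac12|P(s)-P(t)|^2=N-\tr P(s)P(t).
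\]
The \emph{thickness} $R>0$ is the largest number such that, for all $s$ and $t$,
\begin{equation}\label{eq:thick}
|P''(s)|\le1/R,\qquad\sqrt{D(s,t)}\ge\tfrac12\min(|s-t|,R).
\end{equation}
It measures both the radius of curvature and the closest approach of distant parts of the loop. Our small parameter is
\[
\delta=L/R^2 .
\]
Since $\oint P'=0$, we have $\sqrt2=|P'(0)|\le L^{-1}\oint|P'(s)-P'(0)|\,ds\le L/(4R)$. Hence $L\ge4R$, $1/R\le\delta/4$, and $N\ge\max D\ge R^2/4$.

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
There are universal constants $C,c>0$ with the following property. Consider the model~\eqref{eq:model} in any dimensions $N,M$, for an embedded $C^2$ loop with $\delta\le1$, and put $\Sigma^2=L/(2\pi^{3/2})$. Then
\begin{gather}
\left|\frac{\Var W}{\Sigma^2}-1\right|\le C\delta^{1/3},\label{eq:var}\\
\sup_{x\in\mathbb R}\left|\mathbb P\left(\frac{W-\av W}{\Sigma}\le x\right)-\int_{-\infty}^x\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy\right|\le C\delta^{c}.\label{eq:clt}
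\end{gather}
\end{theorem}

If $V=v\otimes1_N$ and $v$ spans a fixed embedded loop in a projective space, then $L$ and $R$ are both proportional to $\sqrt N$. So the theorem applies to scalar models with any number of matrices. For two matrices, $g=N|\Delta|^2$ in the notation of Ref.~\onlinecite{HKGG}, and $\Sigma^2=\sqrt N(2\pi^{3/2})^{-1}\int|\Delta|\,dp$. This agrees with the integral of the two-point function found there. (The closed form of $I_2$ in the arXiv version of that paper lacks a factor $|\Delta(\Gamma_{j,1})\Delta(\Gamma_{j,2})|$, which equals one in its trigonometric example.)

The scale $L\sim R^2$ cannot be improved.

\begin{proposition}\label{prop:sharp}
For all integers $n\ge1$ and $m\ge2$ there is an embedded loop with $R\asymp\sqrt n$, $L\asymp m\sqrt n$ and $\Var W\ge m^2/16$. For these loops $\Var W\gtrsim\delta L$. Thus $\Var W\sim\Sigma^2$ can fail along a sequence with $R\to\infty$ and bounded $\delta$.
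\end{proposition}

The local statistics is universal as well. Let $0<\lambda_1<\lambda_2<\cdots$ be the hard edge Bessel process~\cite{Forrester}, normalized as the limit of the ordered eigenvalues of $NK_1^\dagger K_1$. Let $G_\infty$ be an independent infinite Ginibre matrix, and set
\[
\zeta(h)=\det\bigl(1+h\,G_\infty\operatorname{diag}(\lambda_i^{-1/2})\bigr).
\]
We show that the finite sections of this determinant converge in probability to a random entire function.

\begin{theorem}\label{thm:local}
For any sequence of embedded $C^2$ loops with $R\to\infty$ and any base points $s_0$, the finite-dimensional distributions of $h\mapsto w(s_0+h)$ converge to those of $h\mapsto-h+\zeta'(h)/\zeta(h)$.
\end{theorem}

The two-matrix model provides one such sequence. Every other sequence therefore has the same unfolded limit in law.

We now turn to the Hamiltonians~\eqref{eq:phys}. The Kubo--Greenwood conductance of $H_0$ at zero energy, with level broadening $\gamma$ and in units of $e^2/h$, is
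\[
\mathsf G_\gamma(p)=2\tr\left[\left(\partial_pH_0\,\frac{\gamma}{H_0^2+\gamma^2}\right)^2\right].
\]

\begin{theorem}\label{thm:phys}
Fix $C_0$. Consider a sequence of $2\pi$-periodic $C^2$ families $A(p)$ of square matrices of any size, and numbers $r$ and $0<\gamma\le1$ with $\gamma^{14}r\to\infty$. Assume that, for all $p,q$ on the circle,
\begin{equation}\label{eq:hyp}
|A|_\op,\ |\partial_pA|_\op\le C_0,\qquad|\partial_pA|,\ |\partial_p^2A|\le C_0\sqrt r,\qquad|A(p)-A(q)|\ge\frac{\sqrt r}{C_0}|p-q| .
\end{equation}
Then the winding number of $A(p)+\gamma\Xi$ is asymptotically Gaussian, with
\begin{equation}\label{eq:kubo}
\av W=\frac1{2\pi i}\int_0^{2\pi}dp\,\tr\bigl[(A^\dagger A+\gamma^2)^{-1}A^\dagger\partial_pA\bigr],\qquad
\Var W\sim\frac1{4\pi^{3/2}}\int_0^{2\pi}dp\,\sqrt{\mathsf G_\gamma(p)} .
\end{equation}
Its centered density, unfolded by $ds=\frac12\sqrt{\mathsf G_\gamma}\,dp$, has the limit given in Theorem~\ref{thm:local}.
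\end{theorem}

For example, take a balanced bipartite graph closed into a ring and threaded by a flux $p$. Placing the flux on a cut gives
\[
A(p)=A_0+e^{ip}A_++e^{-ip}A_- ,
\]
where $A_\pm$ contain the bonds that cross the cut in the two directions and have disjoint supports. If the three operator norms are bounded, then~\eqref{eq:hyp} holds with $r=|A_+|^2+|A_-|^2$. For unit hoppings this is the number of bonds in the cut. The graph and the hoppings are otherwise arbitrary. They may include a frozen realization of local disorder, and $r/N$ may tend to zero.

Choosing $A(p)=A_0-z(p)$, with $z(p)$ running along the boundary of a domain, gives a statement about eigenvalues.

\begin{corollary}\label{cor:count}
Let $\Omega\subset\mathbb C$ be a fixed domain bounded by a regular $C^2$ Jordan curve. Let $A_0$ be any $N\times N$ matrices with uniformly bounded operator norm, and let $N^{-1/14}\ll\gamma\le1$. Then the number of eigenvalues of $A_0+\gamma\Xi$ in $\Omega$ is asymptotically Gaussian. Its variance is asymptotic to
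\[
\frac1{2\pi}\int_{\partial\Omega}\sqrt{\varrho(z)}\,|dz|,
\]
where $\varrho(z)=\pi^{-1}\partial_z\partial_{\bar z}\ln\det\bigl((A_0-z)^\dagger(A_0-z)+\gamma^2\bigr)$ is the mean eigenvalue density.
\end{corollary}

This is the perimeter law that Ref.~\onlinecite{CEK} establishes for a different ensemble, centered i.i.d.\ matrices, where $\varrho\approx N/\pi$. Here the deterministic part may be non-normal, and the limiting distribution is identified as well.

\section{Conclusions}\label{sec:concl}

For loops with $L\ll R^2$, the two parts of the quantum geometry determine the limiting law of the winding number. The Berry connection gives the mean and the metric gives the variance. For the Hamiltonians of Theorem~\ref{thm:phys}, Eq.~\eqref{eq:kubo} expresses the fluctuations of a topological invariant through a transport coefficient of the unperturbed system. The factor $N|\Delta|^2$ of the two-matrix model corresponds to one quarter of the conductance.

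The disorder used here is of mean-field type and has heavy tails. Our proof does not cover additive Gaussian disorder or purely local disorder on their own, nor the conjecture without any disorder. We do not expect the exponent $1/14$ to be optimal. We have proved convergence of distributions and of the variance, but not of higher moments. The classes BDI and CII would require a substitute for the exact formula of Appendix~\ref{app:two}.

\appendix
\section{Derivations}\label{app}

Appendices~\ref{app:two} and~\ref{app:var} establish the two-point function and the variance. Appendices~\ref{app:rows} and~\ref{app:clt} prove the Gaussian limit. Theorem~\ref{thm:local} is proved in Appendix~\ref{app:local} and the remaining statements in Appendix~\ref{app:appl}.

\subsection{The Two-Point Function}\label{app:two}

Let $U_1,U_2$ be isometries with $n$ columns, and let $G$ be a Ginibre matrix with $n$ rows. Put $S=U_1^\dagger U_2$ and assume $|S|_\op<1$. Write $K_i=GU_i$, $X=SS^\dagger$ and $\epsilon=1-X$. After unitary changes of the frames, $S=\operatorname{diag}(\mu_i)$ with $0\le\mu_i<1$, and $\epsilon_i=1-\mu_i^2$.

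\begin{lemma}\label{lem:cov}
The covariance of $\ln|\det K_1|^2$ and $\ln|\det K_2|^2$ is
\begin{equation}\label{eq:Psi}
\Psi(X)=\int_0^1d\alpha\int_0^\infty\frac{d\beta}{(\alpha+\beta)^2}\left[\mathcal R-\Bigl(\frac{1-\alpha}{1+\beta}\Bigr)^n\right],\qquad
\mathcal R=\frac{\det(1-\alpha\epsilon)}{\det(1+\beta\epsilon)} .
\end{equation}
\end{lemma}

\begin{proof}
We use hypergeometric functions of a Hermitian matrix argument. These are sums over partitions $\kappa$ of $s_\kappa(X)/h_\kappa$ times a ratio of symbols $(a)_\kappa=\prod_{(i,j)\in\kappa}(a+j-i)$. Here $s_\kappa$ is the Schur polynomial and $h_\kappa$ is the product of the hook lengths. With $c_a=\av{|\det K_1|^{2a}}$ and real $a,b$ near zero, three classical identities~\cite{James,FK} read
\begin{align*}
\av{|\det(K_1+Z)|^{2b}}&=c_b\;{}_1F_1(-b;n;-Z^\dagger Z),\\
\av{|\det K_1|^{2a}s_\kappa(K_1^\dagger K_1Y)}&=c_a\,(n+a)_\kappa\,s_\kappa(Y),\\
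(\det\epsilon)^b\;{}_2F_1(n+a,-b;n;-X\epsilon^{-1})&={}_2F_1(-a,-b;n;X).
\end{align*}
We have $K_2=K_1S+G'\epsilon^{1/2}$ with an independent Ginibre matrix $G'$. For $|X|_\op<1/2$, applying the three identities in turn gives
\[
\av{|\det K_1|^{2a}|\det K_2|^{2b}}=c_ac_b\;{}_2F_1(-a,-b;n;X).
\]
The real analogue of this moment formula is due to Genest, Ouimet and Richards~\cite{GOR}.

The covariance is the coefficient of $ab$ in this ${}_2F_1$. Only the hooks $\kappa=(k+1,1^l)$ with $k\ge0$ and $0\le l<n$ contribute. Writing $s_{k,l}$ for their Schur polynomials, the covariance equals
\begin{equation}\label{eq:hooks}
\sum_{k,l}\frac{k!\,l!\,(n-l-1)!}{(n+k)!\,(k+l+1)}\,s_{k,l}(X).
\end{equation}

Now insert into~\eqref{eq:Psi} the expansion~\cite{Macdonald}
\[
\frac{\det(1+xX)}{\det(1-yX)}=1+(x+y)\sum_{k,l}s_{k,l}(X)\,y^kx^l,\qquad x=\frac\alpha{1-\alpha},\quad y=\frac\beta{1+\beta}.
\]
All terms are nonnegative. In the variables $y$ and $z=(1-\alpha)/(1+\beta)$, the coefficient of $s_{k,l}$ is
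\[
\iint_{y,z\ge0,\;y+z\le1}\frac{y^k(1-y-z)^lz^{n-l-1}}{1-z}\,dy\,dz .
\]
Two beta integrals show that this is the coefficient in~\eqref{eq:hooks}. The covariance and~\eqref{eq:Psi} are both real analytic in $(\mu_i)\in(-1,1)^n$, which removes the restriction $|X|_\op<1/2$.
\end{proof}

Next let $\dot U_i$ satisfy $U_i^\dagger\dot U_i=0$, and define
\[
w_i=\tr(K_i^{-1}G\dot U_i),\quad\Gamma=\av{w_1w_2},\quad\sa=U_1^\dagger\dot U_2,\quad\sfb=U_2^\dagger\dot U_1,\quad D=\tr\epsilon,\quad\theta=|\epsilon|_\op/D .
\]

\begin{lemma}\label{lem:two}
The following bounds hold uniformly in $n$:
\begin{align}
|\Gamma|&\lesssim|\dot U_1||\dot U_2|/(1+D),\label{eq:Ga}\\
|\Gamma|&\lesssim|\sa||\sfb|/n\qquad\text{if }D\ge\max(2,n/2),\label{eq:Gb}\\
\Bigl|\Gamma-\frac{1-e^{-D}}{D^2}\tr(\sa S^\dagger)\tr(S\sfb)\Bigr|&\lesssim\theta\,|\dot U_1||\dot U_2| .\label{eq:Gc}
\end{align}
\end{lemma}

\begin{proof}
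Put $V_i=U_i+z_i\dot U_i$. By Lemma~\ref{lem:cov}, the covariance of the variables $\ln|\det GV_i|^2$ is the holomorphic class function $\Psi$ evaluated at
$(V_1^\dagger V_1)^{-1}V_1^\dagger V_2(V_2^\dagger V_2)^{-1}V_2^\dagger V_1$.
We apply $\partial_{z_1}\partial_{z_2}$, which commutes with the average in the sense of distributions. The resulting identity holds pointwise near zero because both sides are continuous. Indeed, applying~\eqref{eq:small} twice, once conditionally, bounds the product of the two logarithmic derivatives in $L^{5/4}$. Therefore
\[
\Gamma=\partial_{z_1}\partial_{z_2}\Psi\bigl((S+z_2\sa)(S^\dagger+z_1\sfb)\bigr)\big|_{z=0}.
\]

Let $m=\operatorname{diag}(m_i)$ with $m_i^{-1}=(1-\alpha\epsilon_i)(1+\beta\epsilon_i)$. Then $d\ln\mathcal R=(\alpha+\beta)\tr(m\,dX)$, and
\[
\frac{\partial_{z_1}\partial_{z_2}\ln\mathcal R}{\alpha+\beta}=\sum_{i,j}\Bigl[m_i+m_im_j\mu_j^2\bigl(\beta-\alpha-\alpha\beta(\epsilon_i+\epsilon_j)\bigr)\Bigr]\sa_{ij}\sfb_{ji}.
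\]
Simplifying the bracket yields the exact formula
\begin{equation}\label{eq:exact}
\Gamma=\int_0^1\!d\alpha\int_0^\infty\!d\beta\;\mathcal R\sum_{i,j}m_im_j\left[\mu_i\mu_j\sa_{ii}\sfb_{jj}+\frac{(1-\alpha)(1+\beta)+\alpha\beta\mu_i^2\mu_j^2}{\alpha+\beta}\,\sa_{ij}\sfb_{ji}\right].
\end{equation}
For $i=j$ the two coefficients add up to $(1-\alpha\epsilon_i)(1+\beta+\beta\mu_i^2)/(\alpha+\beta)$. Hence
\begin{equation}\label{eq:split}
\Gamma=\sum_{i\ne j}\mu_i\mu_j\sa_{ii}\sfb_{jj}\iint\varphi_{ij}+\sum_{i,j}\sa_{ij}\sfb_{ji}\iint\varphi_{ij}\nu_{ij},
\end{equation}
where $0\le\nu_{ij}\le2+(\alpha+\beta)^{-1}$ and
\[
\varphi_{ij}=\frac{\prod_{k\notin\{i,j\}}(1-\alpha\epsilon_k)}{\Pi(\beta)(1+\beta\epsilon_i)(1+\beta\epsilon_j)},\qquad\Pi(\beta)=\prod_k(1+\beta\epsilon_k).
\]
The numerator of $\varphi_{ij}$ is at most $e^{2-\alpha D}$, and $\Pi(\beta)\ge(1+\beta)^D$.

The components of the columns of $U_1$ orthogonal to the range of $U_2$ are mutually orthogonal and have norms $\sqrt{\epsilon_i}$. The same holds with $1$ and $2$ exchanged. Thus $\sa_{ij}=\sqrt{\epsilon_i}\,\hat\sa_{ij}$ and $\sfb_{ji}=\sqrt{\epsilon_j}\,\hat\sfb_{ji}$, with $|\hat\sa|\le|\dot U_2|$ and $|\hat\sfb|\le|\dot U_1|$.

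By the Cauchy--Schwarz inequality, the first sum in~\eqref{eq:split} is at most
\[
|\hat\sa||\hat\sfb|\iint e^{2-\alpha D}\,\frac{\partial_\beta\Pi}{\Pi^2}\lesssim\frac{|\dot U_1||\dot U_2|}{1+D}.
\]
For $D\ge2$, using $(\alpha+\beta)^{-1}\le(\alpha\beta)^{-1/2}$, we find
\begin{equation}\label{eq:phibd}
\iint\varphi_{ij}\lesssim D^{-2},\qquad\iint\varphi_{ij}\nu_{ij}\lesssim D^{-1}.
\end{equation}
For every $D$ we have $\sqrt{\epsilon_i\epsilon_j}\iint\varphi_{ij}\nu_{ij}\lesssim1$. This follows by splitting at $\beta=1$ and using $\int_0^\infty\epsilon_i(1+\beta\epsilon_i)^{-2}d\beta=1$. Together these bounds prove~\eqref{eq:Ga}. The bound~\eqref{eq:Gb} follows from~\eqref{eq:phibd} and $\sum_{i,j}|\sa_{ii}\sfb_{jj}|\le n|\sa||\sfb|$.

For~\eqref{eq:Gc}, note that
\begin{equation}\label{eq:sums}
\sum_{i,j}|\sa_{ii}\sfb_{jj}|\le D|\dot U_1||\dot U_2|,\qquad\sum_{i,j}|\sa_{ij}\sfb_{ji}|\le\theta D|\dot U_1||\dot U_2| .
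\end{equation}
By this and~\eqref{eq:Ga} we may assume $\theta\le1/4$. Since $\epsilon_k\le\theta D$, concavity of the logarithm gives
\[
(1+\beta\theta D)^{1/\theta}\le\Pi(\beta)\le e^{\beta D},\qquad
(1-\alpha\theta D)_+^{1/\theta}\le\prod_{k\notin\{i,j\}}(1-\alpha\epsilon_k)\le e^{-\alpha D(1-2\theta)} .
\]
Integrating these bounds, $\iint\varphi_{ij}=(1-e^{-D})D^{-2}(1+O(\theta))$. Moreover $\Pi\ge(1+\beta D/4)^4$, so that $\iint\varphi_{ij}\nu_{ij}\lesssim1/D$ now holds for all $D$. Insert both facts into~\eqref{eq:split}. The errors, including the missing terms $i=j$ of the first sum, are controlled by~\eqref{eq:sums}.
\end{proof}

\subsection{The Variance}\label{app:var}

Consider a $C^2$ loop of rank $n$ in any parametrization, and write $g=|P'|^2/2=|E|^2=|U'|^2$. For $0<\rho<1$ define the Ornstein--Uhlenbeck average
\[
(\mathcal O_\rho W^\circ)(G)=\av{W^\circ(\sqrt\rho\,G+\sqrt{1-\rho}\,G')}_{G'} .
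\]
Its second moment is $\av{W^\circ(G_1)W^\circ(G_2)}$, where $G_1,G_2$ have entrywise correlation $\rho$. By~\eqref{eq:center}, and with~\eqref{eq:small} justifying Fubini's theorem,
\begin{equation}\label{eq:OU}
\av{(\mathcal O_\rho W^\circ)^2}=-\frac1{4\pi^2}\iint\Gamma_\rho(s,t)\,ds\,dt .
\end{equation}
Here $\Gamma_\rho$ is the quantity $\Gamma$ of Lemma~\ref{lem:two} for the isometries
\[
U_1=\binom{U(s)}0,\qquad U_2=\binom{\rho\,U(t)}{\sqrt{1-\rho^2}\,U(t)}
\]
and their derivatives. The corresponding value of $D$ is $D_\rho=D+(1-\rho^2)(n-D)\ge D$. As $\rho\to1$, the left side of~\eqref{eq:OU} tends to $\Var W$. This follows from $L^1$ convergence, Fatou's lemma and the $L^2$ contraction property.

\begin{lemma}\label{lem:near}
Let $h=t-s\ne0$ and
\[
\varepsilon=(1+|h|)\left(|g(s)-1|+\frac1h\int_s^t|P''|+n(1-\rho^2)(1+h^{-2})\right).
\]
Then $|\Gamma_\rho(s,t)-f(h)|\lesssim(1+g(s)+g(t))\min(1,\varepsilon)$.
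\end{lemma}

\begin{proof}
By~\eqref{eq:Ga} we may assume that $\varepsilon$ is small. Between $s$ and $t$, the derivative $P'$ varies by at most $\varepsilon$, and $g=1+O(\varepsilon)$. Hence $D_\rho=h^2(1+O(\varepsilon))$. Since $PE=0$ and $\tr P'E=g$,
\[
\tr(\sa S^\dagger)=\rho^2\tr\bigl[(P(s)-P(t))E(t)\bigr]=-h(1+O(\varepsilon)).
\]
In the same way, $\tr(S\sfb)=h(1+O(\varepsilon))$. By~\eqref{eq:blocks},
\[
|\epsilon|_\op\le1-\rho^2+|P(s)-P(t)|_\op^2\le1-\rho^2+h\int_s^t|P''|\lesssim\varepsilon h^2 .
\]
So $\theta\lesssim\varepsilon$, and~\eqref{eq:Gc} gives the claim.
\end{proof}

Return to the loop of Theorem~\ref{thm:main}, parametrized by arclength. Put
\[
\Lambda=\Lambda(s,t)=1+\min(|s-t|,R)^2,
\]
so that $D\ge(\Lambda-1)/4$. For $x>0$,
\begin{equation}\label{eq:tail}
\int_{|t-s|>x}\frac{dt}{\Lambda}\lesssim\frac1x+\delta .
\end{equation}
For $|h|\le R^{1/3}$, Lemma~\ref{lem:near} shows that $\Gamma_\rho-f$ is bounded and that $\limsup_{\rho\to1}|\Gamma_\rho-f|\lesssim(1+|h|)/R$. For larger separations we use~\eqref{eq:Ga} and~\eqref{eq:tail}. With~\eqref{eq:f} and~\eqref{eq:OU} we obtain
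\[
\Var W=\frac L{4\pi^2}\Bigl(2\sqrt\pi+O(R^{-1/3}+\delta)\Bigr).
\]
Since $1/R\le\delta\le1$, this proves~\eqref{eq:var}.

\subsection{Elimination of Rows}\label{app:rows}

Projecting a few rows onto the kernel of the others was used by Tao and Vu~\cite{TV} to study the smallest singular value. Here we need to follow that kernel along the whole loop.

Denote the rows of $G$ by $x_N^\dagger,\dots,x_1^\dagger$. Set $P_N=P$, and define recursively
\[
P_{j-1}=P_j-uu^\dagger,\qquad u=P_jx_j/\sqrt\sigma,\qquad\sigma=|P_jx_j|^2 .
\]
Thus $P_j(s)$ projects onto the vectors in the range of $P(s)$ that are orthogonal to $x_N,\dots,x_{j+1}$. Since $\det K$ has no zeros, $P_j$ is a $C^2$ loop of rank $j$. We keep the arclength of $P$ as its parameter, and write $g_j,E_j,B_j,F_j,D_j$ for the associated quantities. Let $\mathcal F_j$ be the $\sigma$-field generated by $x_N,\dots,x_{j+1}$, and let $\av\cdot_j$ be the conditional average.

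Only boundedly many moments are needed below, so the constants and the thresholds $j_0$ can be taken universal. We use three standard facts.
\begin{enumerate}
\item[(i)] All $L^k$ norms, $1\le k<\infty$, of a Gaussian polynomial of degree at most four are comparable.
\item[(ii)] Given $\mathcal F_j$ and $s$, the variables $u$, $\sigma$ and $(1-P_j)x_j$ are independent, and $u$ is uniform on the unit sphere of the range of $P_j$. Also $\av{1/\sigma}=1/(j-1)$ and $\|j/\sigma-1\|_k\lesssim j^{-1/2}$ for $j\ge j_0$.
\item[(iii)] For $j\le m$ and given $\mathcal F_m$, the range of $P_j(s)$ is uniformly distributed in that of $P_m(s)$. Hence $\|ZP_j(s)\|_k\lesssim\sqrt{j/m}\,\|Z\|_k$ for $\mathcal F_m$-measurable $Z$.
\end{enumerate}

The first lemma says that the reduced loop has almost unit speed and is almost straight.

\begin{lemma}\label{lem:speed}
For $j_0\le j\le\min(N,R^2)$, and uniformly in $s$,
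\[
\|g_j-1\|_k\lesssim j^{-1/2},\qquad\|P_j''\|_2\lesssim j^{-1/2},\qquad\bigl\||E_j|_\op\bigr\|_k\lesssim j^{-1/(2k)}\qquad(k\ge2).
\]
\end{lemma}

\begin{proof}
A section $e=P_je$ satisfies $(1-P_j)e'=E_je$ and $(1-P_j)e''=F_je+2E_je'$. Put $Q=1-ux_j^\dagger/\sqrt\sigma$ and $y=E_j^\dagger x_j/\sqrt\sigma$. Every vector $z\perp x_j$ satisfies $(1-P_{j-1})z=Q(1-P_j)z$. Apply this to $e'$ and $e''$, where $e$ is a parallel section of the range of $P_{j-1}$. We obtain
\[
E_{j-1}=(E_j-uy^\dagger)P_{j-1},\qquad B_{j-1}=P_{j-1}(B_j+yy^\dagger)P_{j-1},\qquad F_{j-1}=Q(F_j-2E_juy^\dagger)P_{j-1}.
\]
Given $\mathcal F_j$, $u$ and $\sigma$, the vector $y$ is centered Gaussian with covariance $B_j/\sigma$.

Taking the trace gives $g_{j-1}-g_j=|P_{j-1}y|^2-|E_ju|^2$. Both terms have conditional mean $g_j/j$ and conditional $L^k$ norm $O(g_j/j)$. So $(g_j)$ is a martingale as $j$ decreases, and Burkholder's inequality gives
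\[
\|g_j-1\|_k^2\lesssim\sum_{i>j}\|g_i\|_k^2/i^2 .
\]
The first claim follows by downward induction from $g_N=1$.

Next, $|P_{j-1}B_jP_{j-1}|^2=|B_j|^2-2|B_ju|^2+(u^\dagger B_ju)^2$. Averaging over $y$, $\sigma$ and $u$ gives
\[
\av{|B_{j-1}|^2}_j\le\Bigl(1-\frac2j\Bigr)\Bigl(1+\frac2{j-1}\Bigr)|B_j|^2+\frac{Cg_j^2}{j^2}\le|B_j|^2+\frac{Cg_j^2}{j^2}.
\]

For $z$ in the range of $1-P_j$ we have $|Qz|^2=|z|^2+|x_j^\dagger z|^2/\sigma$. The cross term in $|F_{j-1}|^2$ is therefore odd in $(1-P_j)x_j$ and has mean zero. This leaves
\[
\av{|F_{j-1}|^2}_j\le\Bigl(1-\frac1j\Bigr)\Bigl(1+\frac1{j-1}\Bigr)|F_j|^2+\frac{Cg_j^2}{j^2}=|F_j|^2+\frac{Cg_j^2}{j^2}.
\]
Summing over $j$ and using~\eqref{eq:blocks}, we get $\av{|P_j''|^2}\le R^{-2}+C/j$. The last claim follows from $|E_j|_\op^k\le|B_j|\,g_j^{k/2-1}$ and the Cauchy--Schwarz inequality.
\end{proof}

Now fix two points $s,t$ and put $T_j=\tr P_j(s)P_j(t)=j-D_j$. For a matrix $Z$ define
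\[
\xi_j(Z)=\frac{|P_j(t)ZP_j(s)|^2}{j\,(D_j+2)} .
\]

\begin{lemma}\label{lem:super}
If $j_0\le j\le m\le N$ and $Z$ is $\mathcal F_m$-measurable, then $\|\xi_j(Z)\|_k\lesssim\|\xi_m(Z)\|_k$.
\end{lemma}

\begin{proof}
It suffices to prove $\av{\xi_{j-1}(Z)^k}_j\le(1+Cj^{-3/2})\,\xi_j(Z)^k$ for each step. Condition on $\mathcal F_j$ and write $x=x_j$. Replace $Z$ by $P_j(t)ZP_j(s)$. We may assume that this matrix is nonzero, and normalize it to $|Z|=1$. Let $u,\sigma$ refer to the point $s$ and $\hat u,\hat\sigma$ to the point $t$. Then
\[
\frac{\xi_{j-1}(Z)}{\xi_j(Z)}=\frac j{j-1}\,\frac{1+\eta_1}{1+\eta_2},
\]
where
\begin{align*}
\eta_1&=-|Zu|^2-|Z^\dagger\hat u|^2+\frac{|x^\dagger Zx|^2}{\sigma\hat\sigma},\\
(D_j+2)\,\eta_2=D_{j-1}-D_j&=-|(1-P_j(t))u|^2-|(1-P_j(s))\hat u|^2+\frac{\sigma\hat\sigma-|x^\dagger P_j(t)P_j(s)x|^2}{\sigma\hat\sigma}.
\end{align*}
We have $-1\le\eta_1\le0$. Also $|\eta_2|\le1/2$, because $0\le T_j-T_{j-1}\le2$.

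The two numerators are nonnegative polynomials of degree four. The first has mean $|\tr Z|^2+1\le T_j+1$, since $\tr Z=\tr ZP_j(s)P_j(t)$. The second has mean $j^2-T_j^2=D_j(2j-D_j)$. By (i) and (ii), replacing $\sigma\hat\sigma$ by $j^2$ changes the mean of each fraction by a relative error $O(j^{-1/2})$. Consequently
\[
\av{\eta_1}_j\le-\frac2j+\frac{T_j}{j^2}+Cj^{-3/2},\qquad
\av{\eta_2}_j\ge-\frac{D_j}{j^2}-Cj^{-3/2},\qquad
\av{\eta_1^2+\eta_2^2}_j\lesssim j^{-2}.
\]
Since $T_j+D_j=j$, the first-order term $1/j+\av{\eta_1}_j-\av{\eta_2}_j$ is at most $Cj^{-3/2}$. A second-order Taylor expansion completes the proof.
\end{proof}

Take $Z=1$ and $m=N$. Since $\xi_N(1)\le1/(D+2)$, we get
\begin{equation}\label{eq:T}
\|\xi_j(1)\|_k\lesssim\frac1\Lambda,\qquad\|P_j(t)P_j(s)\|_k\lesssim\frac j{\sqrt\Lambda}.
\end{equation}
Moreover $1/(D_m+2)\le\xi_m(1)+1/m$. So for $j_0\le j\le m\le\min(N,\Lambda)$ and $\mathcal F_m$-measurable $Z$, Lemma~\ref{lem:super} and H\"older's inequality give
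\begin{equation}\label{eq:twosided}
\|P_j(t)ZP_j(s)\|_k\lesssim\frac jm\,\|Z\|_{2k}.
\end{equation}
The decay in~\eqref{eq:T} extends to derivatives.

\begin{lemma}\label{lem:decay}
For $j_0\le J\le R$, the quantity
\[
\omega(s,t)=|P_J(t)P_J(s)|+|P_J(t)E_J(s)|+|P_J(s)E_J(t)|+|E_J(t)^\dagger E_J(s)|
\]
satisfies $\|\omega(s,t)\|_8\lesssim J/\sqrt\Lambda$.
\end{lemma}

\begin{proof}
If $\Lambda\le16J$, this follows from $|P_J|=\sqrt J$ and Lemma~\ref{lem:speed}. Otherwise put $m_i=2^iJ$, and choose $n$ with $\Lambda/16<m_n\le\Lambda/8$. Then $m_n\le\min(N,R^2)$.

Differentiating a section shows that $(1-P_{m'})E_m=E_{m'}P_m$ for $m\le m'$. Hence
\[
E_J=E_{m_n}P_J+\sum_{i<n}Y_i,\qquad Y_i=P_{m_{i+1}}E_{m_i}P_J .
\]
By (iii), $\|E_{m_n}P_J\|_k\lesssim\sqrt{J/\Lambda}$ and $\|Y_i\|_k\lesssim\sqrt{J/m_i}$. So all terms of $\omega$ that contain $E_{m_n}P_J$ obey the required bound.

Let $l\le i<n$, and put $Z=P_{m_{i+1}}(t)P_{m_{i+1}}(s)E_{m_i}(s)$. This matrix is $\mathcal F_{m_i}$-measurable. By~\eqref{eq:T} and Lemma~\ref{lem:speed}, $\|Z\|_{2k}\lesssim m_i^{1-c}/\sqrt\Lambda$ for some $c>0$. We claim that
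\[
\|P_{m_{l+1}}(t)Y_i(s)\|_k=\|P_{m_{l+1}}(t)ZP_J(s)\|_k\lesssim\sqrt{Jm_l/\Lambda}\;m_i^{-c}.
\]
For $l=i$, apply (iii) from level $m_i$ to level $J$. For $l<i$, apply~\eqref{eq:twosided} from level $m_i$ to level $m_{l+1}$, and then (iii) from $m_{l+1}$ to $J$.

It follows that $P_J(t)Y_i(s)$ and $Y_l(t)^\dagger Y_i(s)$, for $l\le i$, have $L^8$ norms $O(Jm_i^{-c}/\sqrt\Lambda)$. The remaining terms are obtained by exchanging $s$ and $t$. Since $\sum_i(i+1)m_i^{-c}\lesssim1$, the lemma follows.
\end{proof}

\subsection{The Gaussian Limit}\label{app:clt}

We may assume that $\delta$ is small. Set
\[
J=\lfloor\delta^{-1/100}\rfloor,\qquad\rho=1-J^{-2},
\]
so that $J\ge j_0$ and $2J^2\le R$. Let $G_J$ consist of the last $J$ rows of $G$.

Complex vector bundles over the circle are trivial. So there is an $\mathcal F_J$-measurable periodic frame of the range of $P$ whose last $J$ columns span the range of $P_J$. In this frame $K$ is block triangular. Therefore, given $\mathcal F_J$, the variable $W_J=W-\av W_J$ is the centered winding number of the loop $P_J$ with the Ginibre matrix $G_J$. Let $\mathcal O_\rho$ act on $G_J$, and put
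\[
\widetilde W=\mathcal O_\rho W_J,\qquad v=\langle\widetilde W^2\rangle_J .
\]

\emph{Step 1: the conditional variance.} We show that
\begin{equation}\label{eq:condvar}
\av{|v-\Sigma^2|}\lesssim L\,J^{-1/6}.
\end{equation}
Apply~\eqref{eq:OU} to $P_J$, and fix $s$. By Lemmas~\ref{lem:near} and~\ref{lem:speed},
\[
\av{|\Gamma_\rho(s,s+h)-f(h)|}\lesssim\min\Bigl(1,(1+|h|)\bigl(J^{-1/2}+J^{-1}h^{-2}\bigr)\Bigr).
\]
The integral of this over $|h|\le J^{1/6}$ is $O(J^{-1/6})$.

For larger separations we use~\eqref{eq:Gb} if $D_J\ge J/2$. Otherwise $1/(D_J+2)\le2\xi_J(1)$, and we use~\eqref{eq:Ga}. In either case
\[
|\Gamma_\rho(s,t)|\lesssim\sqrt{g_J(s)g_J(t)}\;\xi_J(1)+\frac{|P_J(s)E_J(t)|^2+|P_J(t)E_J(s)|^2}J .
\]
By~\eqref{eq:T} and~\eqref{eq:tail}, the mean of the first term integrates to $O(J^{-1/6}+\delta)$ over $|h|>J^{1/6}$. The other two terms are symmetric in $s$ and $t$, so we consider the first of them. By Lemma~\ref{lem:decay} and~\eqref{eq:tail}, its mean integrates to $O(J^{-1}+J\delta)$ over $|h|>J^2$.

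For $|h|\le J^2$ we integrate by parts. In~\eqref{eq:blocks}, each of $B$, $F$ and $F^\dagger$ has a factor $P$ on one side. Hence
\[
\partial_t^2T_J=\tr P_J(s)P_J''(t)=2|P_J(s)E_J(t)|^2+O\bigl(\sqrt{T_J}\,|P_J''(t)|\bigr).
\]
Multiply by a smooth cutoff $\chi(h/J^2)\ge0$ that equals one for $|h|\le J^2$ and vanishes for $|h|\ge2J^2$. Using $T_J\le J$, Eq.~\eqref{eq:T} and Lemma~\ref{lem:speed}, we find
\[
\frac1J\int_{|h|\le J^2}\av{|P_J(s)E_J(t)|^2}dt\lesssim J^{-2}+J^{-1/2}\int_{|h|\le2J^2}\frac{dt}{\sqrt\Lambda}\lesssim J^{-1/2}\ln J .
\]
All these errors are $O(J^{-1/6})$. Integrating over $s$ proves~\eqref{eq:condvar}.

\emph{Step 2: the last rows carry the fluctuations.} As an operator on $L^2$, $\mathcal O_\rho$ satisfies $0\le\mathcal O_\rho\le1$. So $\langle W_J\widetilde W\rangle_J\ge v$. Also $\langle\widetilde W\rangle_J=0$. By~\eqref{eq:var} and~\eqref{eq:condvar},
\begin{equation}\label{eq:approx}
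\bigl\langle(W^\circ-\widetilde W)^2\bigr\rangle=\Var W-2\langle W_J\widetilde W\rangle+\av v\le\Var W-\av v\lesssim L\,J^{-1/6}.
\end{equation}

\emph{Step 3: conditional normality.} We use Chatterjee's second-order Poincar\'e inequality~\cite{Chatterjee}. Let $\phi$ be a centered $C^2$ function of a standard real Gaussian vector, with variance $v>0$ and finite fourth moment. Then the total variation distance between its law and $\mathcal N(0,v)$ is at most $2\sqrt5\,q_1q_2/v$, where $q_1^4=\av{|\nabla\phi|^4}$ and $q_2^4=\av{|\nabla^2\phi|_\op^4}$. We apply this to $\widetilde W$ given $\mathcal F_J$.

Let $U$ be a parallel frame of $P_J$, and let $G'$ be a $J\times J$ Ginibre matrix. Since $U^\dagger U'=0$,
\[
\widetilde W=\frac1{2\pi i}\int_0^L\tr\bigl[\Phi(G_JU)\,G_JU'\bigr]ds,\qquad\Phi(Y)=\sqrt\rho\,\av{(\sqrt\rho\,Y+G'/J)^{-1}}_{G'} .
\]
The function $\Phi$ and its first two derivatives in unit directions are $O(J^4)$. To see this, move the derivatives onto the Gaussian density and use H\"older's inequality with~\eqref{eq:small}. The second derivative of $\widetilde W$ in a direction $Z$ is therefore at most
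\[
CJ^4\int_0^L\bigl(|G_JU'|\,|ZU|^2+|ZU|\,|ZU'|\bigr)ds .
\]
Consequently
\[
|\nabla^2\widetilde W|_\op\lesssim J^4|\mathcal Q|_\op,\qquad\mathcal Q=\int_0^L(1+|G_JU'|)\bigl(UU^\dagger+U'U'^\dagger\bigr)ds .
\]
With $s_5=s_1$,
\[
|\mathcal Q|_\op^4\le\tr\mathcal Q^4\le\int d^4s\prod_{i=1}^4\bigl(1+|G_JU'(s_i)|\bigr)\,\omega(s_i,s_{i+1}).
\]
We have $\|G_JU'\|_8\lesssim\sqrt J$. The integral operator with kernel $\Lambda^{-1/2}$ has operator norm $O(\ln R+L/R)$ and squared Hilbert--Schmidt norm $O(L)$. So H\"older's inequality and Lemma~\ref{lem:decay} give
\[
\av{q_2^4}\lesssim J^{22}(\ln R+L/R)^2L\lesssim J^{22}L^2\sqrt\delta .
\]

The Gaussian Poincar\'e inequality for $|\nabla\widetilde W|^2$ gives $q_1^4\le\langle|\nabla\widetilde W|^2\rangle_J^2+4q_1^2q_2^2$. Hence $q_1^2\le\langle|\nabla\widetilde W|^2\rangle_J+4q_2^2$. By the Hermite expansion,
\[
\langle|\nabla\widetilde W|^2\rangle_J\le\sup_k(k\rho^k)\av{W_J^2}_J\le J^2\av{W_J^2}_J .
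\]
Since $\av{W_J^2}\le\Var W\lesssim L$, we conclude that $\av{q_1q_2}\lesssim J^{11}\delta^{1/8}L\lesssim LJ^{-1/6}$.

Given $\mathcal F_J$, the Kolmogorov distance between $\widetilde W$ and $\mathcal N(0,\Sigma^2)$ is at most $C(q_1q_2+|v-\Sigma^2|)/L$. This follows from Chatterjee's inequality if $v\ge\Sigma^2/2$, and is trivial otherwise. Its average is $O(J^{-1/6})$. Finally, by~\eqref{eq:approx} and Chebyshev's inequality, $|W^\circ-\widetilde W|\le J^{-1/18}\Sigma$ outside an event of probability $O(J^{-1/18})$. This proves~\eqref{eq:clt} and completes the proof of Theorem~\ref{thm:main}.

\subsection{The Unfolded Process}\label{app:local}

For a finite matrix $\Theta$, padded with zeros, put $\mathcal D(\Theta)=\det(1+G_\infty\Theta)$. In the expansion into principal minors, different terms involve different sets of rows of $G_\infty$ and are orthogonal. The Cauchy--Binet formula then gives
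\[
\av{\mathcal D(\Theta_1)\overline{\mathcal D(\Theta_2)}}=\sum_I|I|!\,\det(\Theta_2^\dagger\Theta_1)_{II}=\int_0^\infty e^{-x}\det(1+x\Theta_2^\dagger\Theta_1)\,dx .
\]
The right side is continuous on pairs of Hilbert--Schmidt operators on $\ell^2$. Indeed, after splitting off finitely many singular values, the determinant is $O(e^{x/2})$ locally uniformly. Thus $\mathcal D$ extends to a continuous holomorphic map from the Hilbert--Schmidt operators to $L^2$. By Cauchy's formula its derivative is continuous too. The joint law of its values is unchanged when all arguments are multiplied from the left by one unitary.

Let $s_0=0$, and let $h$ range over a bounded interval. Error terms below refer to the Hilbert--Schmidt norm. By~\eqref{eq:blocks}, $U''=(F-B)U$, so $|U''|\le1/R$. Put
\[
S(h)=U(0)^\dagger U(h),\qquad Z(h)=(1-P(0))U(h)S(h)^{-1}.
\]
Then $S-1$, $S'$, $Z-hU'(0)$ and $Z'-U'(0)$ are all $O(1/R)$. Also $\tr S'=\tr[(U(0)-U(h))^\dagger U'(h)]=-h+O(1/R)$. Hence $\partial_h\ln\det S=-h+O(1/R)$.

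We have $GU(h)=(K_0+GZ(h))S(h)$, where the Ginibre matrix $K_0=GU(0)$ is independent of the process $GZ$. Write $K_0=N^{-1/2}O_1\lambda^{1/2}O_2^\dagger$. Here $\lambda=\operatorname{diag}(\lambda_i^{(N)})$ is increasing, and $O_2$ is Haar distributed and independent of $\lambda$. Absorbing $O_1$ into the Gaussian factor, we obtain the identity in law of processes
\[
w(h)=-h+O(1/R)+\partial_h\ln\mathcal D(\Theta(h)),\qquad\Theta(h)=\sqrt N\,Z(h)\,O_2\,\lambda^{-1/2}.
\]

Since $N\ge R^2/4\to\infty$, any fixed number of the $\lambda_i^{(N)}$ converge jointly in law to the Bessel points~\cite{Forrester}. Let $K_{(m)}$ be $K_0$ with $m$ rows deleted. Interlacing and the mean of the inverse Wishart matrix give
\[
\Bigl\langle\sum_{i>m}1/\lambda_i^{(N)}\Bigr\rangle\le\frac1N\av{\tr(K_{(m)}K_{(m)}^\dagger)^{-1}}=\frac{N-m}{Nm}\le\frac1m .
\]
So $\lambda^{-1/2}$ converges in law, in the Hilbert--Schmidt norm, to $\operatorname{diag}(\lambda_i^{-1/2})$. In particular $\zeta$ is well defined. Given $(\lambda_i)$, it is entire as an $L^2$-valued function, and hence almost surely entire.

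For fixed $Z$, each column of $\sqrt NZO_2$ has mean square norm $|Z|^2$. Thus, with $\Theta_0=\sqrt NU'(0)O_2\lambda^{-1/2}$, both $\Theta(h)-h\Theta_0$ and $\Theta'(h)-\Theta_0$ tend to zero in probability. The columns of $\Theta_0$ beyond the $m$th have total mean square norm at most $1/m$.

The Gram matrix of the columns of $\sqrt NU'(0)O_2$ is $NO_2^\dagger\hat BO_2$, where $\hat B=U'(0)^\dagger U'(0)$ has trace one and $|\hat B|\le1/R$. Its entries have the identity matrix as their mean and variance $O(R^{-2})$. So any fixed number of these columns are asymptotically orthonormal. After multiplication from the left by the unitary of a QR decomposition, $\Theta_0-\lambda^{-1/2}$ therefore tends to zero in probability.

By continuity of $\mathcal D$ and its derivative, the pair $(\mathcal D(\Theta(h)),\partial_h\mathcal D(\Theta(h)))$ converges in finite-dimensional distributions to $(\zeta(h),\zeta'(h))$. The entire function $\zeta$ satisfies $\zeta(0)=1$, and its law is invariant under rotations of $h$. A fixed $h$ is therefore almost surely not a zero. This proves Theorem~\ref{thm:local}.

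\subsection{Hamiltonians and Sharpness}\label{app:appl}

\begin{proof}[Proof of Theorem~\ref{thm:phys}]
Constants may now depend on $C_0$. For $V=\binom A{\gamma1_N}$, block multiplication gives
\[
P=\frac{1+\mathcal C}2+\gamma\,\mathcal M^{-1},\qquad\mathcal M=H_0-\gamma\,\mathcal C,\qquad\mathcal M^2=H_0^2+\gamma^2 .
\]
Thus $\partial_pP=-\gamma\mathcal M^{-1}(\partial_pH_0)\mathcal M^{-1}$, and $g=\mathsf G_\gamma/4$. The singular values of $\mathcal M$ lie between $\gamma$ and $C_0+1$. The resolvent identity and~\eqref{eq:hyp} give
\[
\gamma\sqrt r\lesssim\sqrt g\lesssim\frac{\sqrt r}\gamma,\qquad
\sqrt D\gtrsim\gamma\sqrt r\,|p-q|,\qquad
|\partial_p^2P|\lesssim\frac{\sqrt g+\sqrt r}\gamma\lesssim\frac{\sqrt g}{\gamma^2}.
\]
In particular the loop is embedded, and $|P''|\le|\partial_p^2P|/g\lesssim1/(\gamma^3\sqrt r)$.

If $|p-q|\le c\gamma^2$ with $c$ small, then $\partial_pP$ changes by at most a tenth of its norm between $p$ and $q$. The chord is then at least half the arc. If $|p-q|\ge c\gamma^2$, then $\sqrt D\gtrsim\gamma^3\sqrt r$. Hence $R\gtrsim\gamma^3\sqrt r$ and $\delta\lesssim\gamma^{-7}r^{-1/2}\to0$. Theorems~\ref{thm:main} and~\ref{thm:local} apply, and~\eqref{eq:center} gives the mean.
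\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The family $A(p)=A_0-z(p)$ satisfies~\eqref{eq:hyp} with $r=N$. By the argument principle, $W$ counts the eigenvalues in $\Omega$. Since $\av{\ln|\det GV|^2}-\ln\det V^\dagger V$ does not depend on $V$, the mean density is the stated $\varrho$. Differentiation gives
\[
\pi\varrho=\gamma^2\tr\bigl[(A^\dagger A+\gamma^2)^{-1}(AA^\dagger+\gamma^2)^{-1}\bigr].
\]
Thus $\mathsf G_\gamma=4\pi\varrho\,|\partial_pz|^2$, and the claim follows from~\eqref{eq:kubo}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $Y$ be a Hermitian $M\times M$ matrix. Averaging over $G(1-P)$ gives $\av{w\,\tr GYG^\dagger}=\tr EY$. Also $\Var\tr GYG^\dagger=N|Y|^2$. The matrix $\oint E$ is anti-Hermitian, so the Cauchy--Schwarz inequality yields, for every loop,
\begin{equation}\label{eq:lower}
\Var W\ge\frac1{4\pi^2N}\Bigl|\oint E\Bigr|^2 .
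\end{equation}
Take $N=2n$ and $V=(v_1\otimes1_n)\oplus(v_2\otimes1_n)$, where
\[
v_1=2^{-1/2}(1,e^{imp})^T,\qquad v_2=m^{-1/2}(1,e^{ip},\dots,e^{i(m-1)p})^T .
\]
Then $g$ is constant and of order $nm^2$, so $L\asymp m\sqrt n$. Also $|\partial_p^2P|\lesssim m^2\sqrt n$, so $|P''|\lesssim n^{-1/2}$. The chord is therefore at least half the arc for $|s-t|\le c\sqrt n$. For larger separations,
\[
D\ge n\bigl(1-|v_2(p)^\dagger v_2(q)|^2\bigr)\gtrsim n\min(1,m|p-q|)^2\gtrsim n .
\]
Together with $R^2\le4N$, this gives $R\asymp\sqrt n$. The first block of $\oint E$ equals $\frac{i\pi m}2\operatorname{diag}(-1,1)\otimes1_n$. Inserting it into~\eqref{eq:lower} gives $\Var W\ge m^2/16$.
\end{proof}

\end{document}
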